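\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\V}{\mathbb{V}_e^t}
\newcommand{\w}{\mathrm{w}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Analysis of Bandit Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variance of a stochastic gradient depends on the distribution from which the datapoints are drawn.
Salehi, Celis and Thiran proposed to learn this distribution with a bandit algorithm, MABS, and bounded its cumulative effective variance by three times that of the best fixed distribution, plus a term of order $\sqrt{T}$.
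We give a short proof of their theorem, for the same algorithm and the same parameters.
The proof follows the reciprocal of a normalized weight through one step, and then completes a square.
It needs no second-order expansion and no second-moment estimate.
It also lowers the additive constant from $50$ to $15/2$ in expectation, allows the best distribution to depend on the run, and gives a high-probability bound.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that we wish to solve the regularized finite-sum problem
\[
\min_{w\in\mathbb{R}^d}\ \frac1n\sum_{i=1}^n\phi_i(w)+\lambda r(w)
\]
while looking at only one datapoint per iteration.
At time $t$, stochastic gradient descent (SGD) draws an index $i_t$ from a distribution $p^t$ and replaces the gradient of the first term by $\nabla\phi_{i_t}(w^t)/(np^t_{i_t})$.
The part of the variance of this estimator that depends on the distribution is the \emph{effective variance} $\V(p^t)$, where
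\begin{equation}\label{eq:variance}
\V(p)=\sum_{i=1}^n\frac{a_i^t}{p_i}
\end{equation}
and $a_i^t=\|\nabla\phi_i(w^t)\|^2/n^2$.
Only the coefficient $a^t_{i_t}$ is observed, so keeping \eqref{eq:variance} small is a bandit problem.

Salehi, Celis and Thiran \cite{SCT2017} treat it with \emph{multi-armed bandit sampling} (MABS), a variant of EXP3 \cite{ACFS2002}.
Their main theorem says that MABS comes within a factor $3$ of the best fixed distribution.
Its proof linearizes \eqref{eq:variance} with a convexity lemma and then follows the analysis of EXP3: it bounds the total weight from both sides, expands the exponential to second order, estimates the second moments of the reward estimators, and balances two error terms.
Liu et al.\ \cite{L2020} follow the same route to obtain a factor $3$ for samplers in graph neural networks.
Other guarantees are known for other algorithms.
Namkoong et al.\ \cite{NSYD2017} compete with a subset of the simplex, and Zhao et al.\ \cite{Z2025} analyze mirror descent with a projection step.
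Borsos, Krause and Levy \cite{BKL2018} obtain a factor $1$ with an additive term of order $T^{2/3}$, up to logarithms, by following a regularized leader; they use Freedman's inequality to allow a comparator that depends on the run.
For MABS itself, we know of no proof besides the original one.
\emph{How much of that proof does a factor of $3$ require?}

\subsection*{Our Contributions}

We show that linear bounds on the exponential are enough.

\begin{theorem}[Informal Statement of Theorem~\ref{thm:main}]
For every sufficiently small learning rate $\delta$, the cumulative effective variance of MABS is at most three times that of the best distribution in hindsight, plus $O(\delta^{-1}\ln n)$.
This holds in expectation and with high probability.
\end{theorem}

Compared with \cite{SCT2017}, this paper offers:
\begin{itemize}[leftmargin=15pt,noitemsep]
\item A proof that consists of a one-step inequality and a square, with no second moments and no error terms to balance (Section~\ref{sec:bandit} and Appendix~\ref{sec:appendix}).
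\item A stronger conclusion from the same lines, which covers a random optimal distribution and bounds the upper tail (Section~\ref{sec:bandit}).
\item A learning rate for which the additive term does not grow with $T$ (Section~\ref{sec:sgd}).
\end{itemize}

The tools are not new.
Replacing an exponential by a chord is the method of \cite{LW1994,FS1997}, and accepting a constant factor in exchange for a horizon-free additive term is studied as \emph{approximate regret} in \cite{FLLST2016}.
Taking one exponential supermartingale per arm is standard for high-probability bandit bounds \cite{ACFS2002,N2015}, and the reciprocal of an exponential weight is used in a supermartingale for policy gradient in \cite{L2026}.
Our observation is that the uniform exploration in MABS pays for the curvature of its update, and that the factor $3$ leaves room for a chord.

\section{Multi-Armed Bandit Sampling}\label{sec:bandit}

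We work in the general setting of \cite{SCT2017}.
The coefficients in \eqref{eq:variance} satisfy $0\le a_i^t\le a_i$ for constants $a_1,\dots,a_n$, and may depend in any way on the history before $i_t$ is drawn.
We write $\E_t$ for expectation given that history, and put $\overline{(a^2)}=\frac1n\sum_i a_i^2$.
To exclude trivial cases, let $n\ge2$ and $\overline{(a^2)}>0$.
Let $p^\star$ be a distribution that minimizes $\sum_{t=1}^T\V(p)$, with the convention $0/0=0$; it is random in general.
The quantity to be bounded is
\[
R_T=\sum_{t=1}^T\V(p^t)-3\sum_{t=1}^T\V(p^\star),
\]
where the distributions $p^t$ come from Algorithm~\ref{alg:mabs}.

\begin{algorithm}[ht]
\caption{MABS \cite{SCT2017}, with $\eta=0.4$ and learning rate $\delta>0$}\label{alg:mabs}
$\w_j^1=1$ for all $j$\;
\For{$t=1,\dots,T$}{
$q_j^t=\w_j^t/\sum_k\w_k^t$ and $p_j^t=(1-\eta)q_j^t+\eta/n$ for all $j$\;
draw $i=i_t$ from $p^t$ and observe $a_i^t$\;
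$\w_i^{t+1}=\w_i^t\exp\!\big(\delta a_i^t/(p_i^t)^3\big)$, and $\w_j^{t+1}=\w_j^t$ for $j\ne i$\;
}
\end{algorithm}

All that we need from the learning rate is
\begin{equation}\label{eq:small}
\delta\max_i a_i\le(\eta/n)^3 .
\end{equation}
Under this condition, one step acts on the reciprocal of a normalized weight as follows.

\begin{lemma}\label{lem:step}
If \eqref{eq:small} holds, then for all $j$ and $t$,
\[
\E_t\!\left[\frac{q_j^t}{q_j^{t+1}}\right]\le1-D_j^t,
\qquad\text{where}\quad
D_j^t=\frac{5\delta}{9}\left(\frac{a_j^t}{(p_j^t)^2}-3\V(p^t)\right).
\]
\end{lemma}

The only other ingredient is $(u-3p)^2\ge0$, which for $u,p>0$ reads
\begin{equation}\label{eq:square}
\frac{u}{p^2}-\frac3p\ \ge\ \frac3p-\frac9u .
\end{equation}
This is a tangent-line inequality for $1/x$, and it takes the place of the convexity lemma in \cite{SCT2017}.

\begin{theorem}\label{thm:main}
If \eqref{eq:small} holds, then for every $T\ge1$ MABS satisfies
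\begin{equation}\label{eq:mgf}
\E\exp\!\big(\tfrac53\delta R_T\big)\le n^2 .
\end{equation}
In particular, take the parameters of \cite[Theorem~2]{SCT2017},
\begin{equation}\label{eq:parameters}
\delta=\sqrt{\frac{\eta^4\ln n}{Tn^5\overline{(a^2)}}},
\qquad
T\ge\frac{25\,n\ln n\cdot\max_i a_i^2}{4\,\overline{(a^2)}},
\end{equation}
and let $B=\sqrt{n^5T\overline{(a^2)}\ln n}$. Then
\begin{equation}\label{eq:main}
\E[R_T]\le\tfrac{15}{2}B,
\qquad
\Pr[R_T>50B]\le n^{-34/3},
\end{equation}
and MABS can be run with $O(T\log n)$ operations.
\end{theorem}

Appendix~\ref{sec:appendix} contains both proofs.
Iterating Lemma~\ref{lem:step} shows that $\exp(\sum_tD_j^t)$ has mean at most $n$ for every $j$.
By \eqref{eq:square}, on every run at least one of the $n$ exponents is as large as $\frac53\delta R_T$.
Together these give \eqref{eq:mgf}.

\begin{remark}
In \cite{SCT2017} the conclusion is printed as $R_T\le50B$, and expectations are taken inside the proof.
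Some such qualification is necessary.
Let $n=4$ and $(a_i^t)_i=(a_i)_i=(1,0,0,0)$.
With probability $(3/4)^T$ the first datapoint is never drawn and $p^t$ stays uniform.
Then $R_T=4T-3T=T$, which exceeds $50B=800\sqrt{T\ln4}$ for large $T$.
Theorem~\ref{thm:main} gives the printed inequality both in expectation and with high probability.
It also gives the asymptotic form, $\limsup_{T}\E[R_T]/T\le0$.
\end{remark}

\begin{remark}
The proof in \cite{SCT2017} averages over $p^\star$ after taking expectations, so it treats the comparator as a distribution $u$ fixed in advance.
That case has an even shorter proof, independent of Lemma~\ref{lem:step}, by an entropy potential in the style of \cite{KW1997}.
Let $\Phi^t=-\sum_ju_j\ln q_j^t\ge0$, so that $\Phi^1=\ln n$.
By \eqref{eq:small}, $x_i=\delta a_i^t/(p_i^t)^3$ lies in $[0,1]$, where $\e^x-1\le\frac95x$.
Using this, $q_i^t\le\frac53p_i^t$ and \eqref{eq:square},
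\begin{align*}
\E_t[\Phi^{t+1}]-\Phi^t
&=\sum_ip_i^t\Big(\ln\big(1+q_i^t(\e^{x_i}-1)\big)-u_ix_i\Big)\\
&\le\sum_ip_i^t(3p_i^t-u_i)x_i
\ \le\ 3\delta\big(3\V(u)-\V(p^t)\big).
\end{align*}
Summing over $t$ gives $\E\sum_t\big(\V(p^t)-3\V(u)\big)\le(\ln n)/(3\delta)$, which is $\frac{25}{12}B$ under \eqref{eq:parameters}.
\end{remark}

\section{Combining the Bound with Stochastic Optimization Algorithms}\label{sec:sgd}

In an optimization algorithm the iterates depend on the earlier draws, and therefore so does $p^\star$.
Theorem~\ref{thm:main} allows this dependence.
It also allows the largest learning rate satisfying \eqref{eq:small}, which can be set without knowing $T$.

\begin{corollary}\label{cor:sgd}
Suppose that $\|\nabla\phi_i(w^t)\|\le G$ for all $i$ and $t$, for a constant $G>0$.
If SGD draws its datapoints using MABS with $\delta=\eta^3/(nG^2)$, then for every $T\ge1$,
\[
\E\sum_{t=1}^T\V(p^t)\le3\,\E\sum_{t=1}^T\V(p^\star)+\tfrac{75}{4}\,nG^2\ln n .
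\]
\end{corollary}

With the same gradient bound, the additive term in \cite{SCT2017} is $50G^2\sqrt{nT\ln n}$, which is at least $125\,nG^2\ln n$ in the range \eqref{eq:parameters}.

\section{Conclusion and Future Work}

The guarantee for MABS follows from two linear bounds on the exponential and one square.
We chose the constants to reproduce the factor $3$, and do not claim that they are optimal.
Lemma~\ref{lem:step} uses the fact that a single weight changes in each iteration.
It would be useful to have an equally short argument for samplers that draw several datapoints at once, such as those of \cite{L2020}.

\appendix
\section{Appendix}\label{sec:appendix}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write $p=p^t$, $q=q^t$ and $x_i=\delta a_i^t/p_i^3\ge0$.
Since $p_i\ge\eta/n$, condition \eqref{eq:small} gives $p_ix_i\le\eta/n=p_i-\frac35q_i$.
Thus $q_i\le\frac53p_i(1-x_i)$, and in particular $x_i\le1$.
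It follows that
\[
q_i(\e^{x_i}-1)\le\tfrac53p_ix_i
\qquad\text{and}\qquad
\e^{-x_i}\le1-\tfrac59x_i ,
\]
the first because $(1-x)\e^x\le1$, and the second because $\e^{-x}$ is convex and $\e^{-1}\le\frac49$.
If $i$ is drawn, the total weight is multiplied by $1+q_i(\e^{x_i}-1)$, so
\[
\frac{q_j^t}{q_j^{t+1}}
=\big(1+q_i(\e^{x_i}-1)\big)\,\e^{-x_i\mathbf{1}\{i=j\}}
\le1+\tfrac53p_ix_i-\tfrac59x_i\mathbf{1}\{i=j\}.
\]
The average of the right-hand side over $i\sim p$ is $1+\frac53\delta\V(p)-\frac59\delta a_j^t/p_j^2=1-D_j^t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The value $D_j^t$ is determined before $i_t$ is drawn.
By Lemma~\ref{lem:step} and $1-D\le\e^{-D}$, the mean of $\exp(\sum_{s<t}D_j^s)/q_j^t$ therefore does not increase with $t$.
It equals $n$ at $t=1$, and $q_j^{T+1}\le1$, so
\begin{equation}\label{eq:arm}
\E\exp\Big(\sum_{t=1}^TD_j^t\Big)\le n\qquad\text{for every }j .
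\end{equation}
On every run, \eqref{eq:square} gives
\[
\max_j\sum_tD_j^t
\ \ge\ \sum_{t,j}p_j^\star D_j^t
=\frac{5\delta}{9}\sum_{t,j}a_j^t\left(\frac{p_j^\star}{(p_j^t)^2}-\frac{3}{p_j^t}\right)
\ge\frac{5\delta}{9}\sum_{t,j}\left(\frac{3a_j^t}{p_j^t}-\frac{9a_j^t}{p_j^\star}\right)
=\tfrac53\delta R_T .
\]
(If $p_j^\star=0$, then $a_j^t=0$ for all $t\le T$, and these terms vanish.)
Hence $\exp(\frac53\delta R_T)\le\sum_j\exp(\sum_tD_j^t)$, and \eqref{eq:arm} proves \eqref{eq:mgf}.

It remains to substitute \eqref{eq:parameters}.
For this $\delta$, squaring \eqref{eq:small} gives exactly the stated condition on $T$, because $\eta^{-2}=\frac{25}{4}$.
Moreover $\delta B=\frac{4}{25}\ln n$.
Applying Jensen's and Markov's inequalities to \eqref{eq:mgf}, we get
\[
\E[R_T]\le\frac{6\ln n}{5\delta}=\tfrac{15}{2}B,
\qquad
\Pr[R_T>50B]\le n^2\e^{-250\delta B/3}=n^{-34/3}.
\]

For the running time we use a tree, as in \cite{SCT2017}, and count each operation on real numbers as one step.
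Keep the weights at the leaves of a balanced binary tree, and store at each node the sum of the leaves below it.
To draw from $p^t$, choose a uniform index with probability $\eta$.
Otherwise descend from the root, choosing each child with probability proportional to its sum.
The value $p^t_{i_t}$ is computed from one leaf and the root, and the update changes a single path, so an iteration costs $O(\log n)$.
Building the tree costs $O(n)$, and \eqref{eq:parameters} implies $T\ge n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sgd}]
With $a_i=G^2/n^2$, condition \eqref{eq:small} holds with equality.
Jensen's inequality and \eqref{eq:mgf} give $\E[R_T]\le(6\ln n)/(5\delta)=\frac{75}{4}nG^2\ln n$.
\end{proof}

\end{document}
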